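# Learning Invariant Signal Models from a Single Nonlinear Measurement Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised methods for inverse problems learn a signal model from incomplete measurements, using the invariance of the model under a group in place of ground truth. Existing guarantees for a single incomplete operator require the operator to be linear, although the same methods are applied to phase retrieval and other nonlinear problems. We prove an identification theorem for measurements $y=\Phi(Ax)$, where $A$ is a generic matrix and $\Phi$ is any nonlinearity that imposes $m$ independent smooth equations on its input. Let the model span a cone of dimension $k$, and let $\mu$ be the largest ratio of multiplicity to dimension among the irreducible components of a compact group action. For real signals, the condition $m>2k+6+\sqrt{\mu m}$ identifies the model up to scalar factors, whatever the ambient dimension. An analogous bound holds for complex signals, and both are optimal in the worst case up to an additive constant. The proof combines a greedy selection of independent equations with a covering number bound derived from Schur orthogonality. As consequences, an unknown invariant distribution is determined by phaseless, saturated, modulo or unordered measurements from one operator.

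**Key words.** Self-supervised learning; equivariant imaging; phase retrieval; identifiability; covering number.

**MSC codes.** 68Q32, 94A12, 28A80

## 1. Introduction

Learned signal models now underlie many reconstruction methods in imaging. In scientific and medical applications, however, clean training signals are often unavailable, and the model must be learned from the measurements themselves. With one incomplete operator $A$ this is impossible in general, because the data carry no information about the null space of $A$ [12]. Equivariant imaging [8] avoids this obstruction by assuming that the signal set $\mathcal X$ is invariant under a group of transformations $T_g$. The data can then be read as measurements through all the operators $AT_g$.

The basic theoretical question is whether these data determine $\mathcal X$. Tachella, Chen and Davies [19] answered it for linear measurements and compact cyclic groups. They showed that almost every operator with more than $2k+\mu+1$ rows identifies a $k$-dimensional invariant set, where $\mu$ is the largest multiplicity of an irreducible representation.

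Many sensors are not linear. They record only magnitudes, or saturate, or wrap around, or lose the order of their readings, so the learner sees
$$y=\Phi(Ax),\qquad x\in\mathcal X. \tag{1.1}$$
Invariance-based learning has been applied to such data, in particular to phase retrieval [16], but the theory of incomplete operators has concentrated on the linear case [20]. To our knowledge, it has been open whether one incomplete nonlinear operator identifies an invariant model, even for real phase retrieval and cyclic shifts. This paper answers the question for every compact group and a general class of nonlinearities.

There are two main difficulties.

**(1) Count the Independent Equations of a Nonlinear Sensor.** A spurious signal $v$ is consistent with the data if, for every $g$, some $x_g\in\mathcal X$ satisfies $\Phi(AT_gv)=\Phi(Ax_g)$. If $\Phi$ is the identity, these equations say that $A$ annihilates one subspace, the span of the residuals $T_gv-x_g$. For a nonlinear sensor there is no such subspace. In phase retrieval, each row of $A$ and each $g$ has its own unknown phase. The usual lifting $x\mapsto xx^*$ does not help: the lifted operator is not generic, and for cyclic shifts of length $n$ the lifted action contains the trivial representation of order $n$ times.

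**(2) Bound the Number of Unknowns Independently of the Ambient Dimension.** The signal $v$ ranges over the whole space, and each $g$ brings $k$ further unknowns. Equations for different $g$ may be dependent, so adding more of them need not help. We must show that when few equations are independent, $v$ is confined to a set of correspondingly small dimension. To reach the leading term $2k$, which is needed even to recover signals from a known model, the two counts must match almost exactly.

### 1.1. Main Contributions

- We bound the dimension of the set of signals whose orbit lies in the model modulo a small subspace (Lemma 3.1). The group enters only through its multiplicity ratio $\mu$, and the model needs no smoothness.
- We prove an identification theorem for general nonlinear sensors and all compact groups (Theorem 3.2). The sensor enters only through the number $m$ of equations that it imposes. The threshold is attained, up to an additive constant, by linear sensors (Proposition 3.3). Thus, in the worst case, nonlinearity costs at most a constant number of equations.
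- We apply the theorem to real and complex phase retrieval, saturation, modulo sensing and unordered measurements (Corollary 4.1). In each case the signal distribution is identified. For compact semialgebraic models and the continuous sensors among these, it is learned at a polynomial rate (Corollary 4.2).

### 1.2. Related Work

**Learning from incomplete measurements:** AmbientGAN [5] learns a distribution from a rich family of random operators. The sensing theorems of [19] cover finitely many independent linear operators, and one linear operator with a cyclic group. We use their notion of an inferred set. We also follow their general strategy of comparing the rank of a system of equations with a box dimension, which goes back to [15].

**Nonlinear measurements:** Tachella and Jacques [21] prove approximate identification from one-bit measurements under many independent operators. Sechaud et al. [17, 18] use invariance to changes of amplitude to learn from saturated data. That invariance addresses the saturation, but it preserves the null space of $A$. For a *known* model, uniqueness of recovery has been studied for phase retrieval [1, 2], modulo sensing [3] and unordered measurements [22]. In our setting the model is unknown, and a competing model is only required to be invariant.

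**Dimension inequalities:** Lemma 3.1 is an inequality of Brascamp–Lieb type. Entropic proofs of such inequalities appear in [7], and versions for fractal dimensions in [11]. Our proof uses the I-MMSE identity [13], whose connection with dimension was developed by Wu and Verdú [23].

### 1.3. Outline

Section 2 defines the models and sensors. Section 3 states the dimension bound, the identification theorem and the matching example. Section 4 treats specific sensors, and Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries and Notations

Signals lie in $\mathbb F^n$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and we put $e=\dim_{\mathbb R}\mathbb F\in\{1,2\}$. Subspaces and spans in $\mathbb F^n$ are taken over $\mathbb F$, with dimension written $\dim_{\mathbb F}$. Derivatives, their ranks and all other dimensions are real. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. "Almost every" refers to Lebesgue measure on $\mathbb F^{M\times n}$.

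For $a,b\ge0$ define
$$\vartheta(a,b)=a+\frac b2+\sqrt{ab+\frac{b^2}4}.$$
This function is continuous and nondecreasing in each argument. For $t,a',r\ge0$ it satisfies
$$t\le a+\sqrt{bt}\iff t\le\vartheta(a,b),\qquad a'+\vartheta(a,b)\le\vartheta(a+a',b),\qquad\vartheta(ra,rb)=r\vartheta(a,b). \tag{2.1}$$

### 2.1. Group Actions

Let $g\mapsto T_g$ be a continuous orthogonal or unitary representation of a compact group $G$ on $\mathbb F^n$. Viewed as complex matrices, the $T_g$ decompose into irreducible representations $\psi$ of dimension $d_\psi$ and multiplicity $c_\psi$. The **multiplicity ratio** is
$$\mu=\max_\psi\frac{c_\psi}{d_\psi}.$$
For example, $\mu=1$ for periodic shifts of a signal or an image. Finitely many group elements will suffice for our purposes.

**Lemma 2.1.** *There are matrices $T_1,\dots,T_J\in\{T_g:g\in G\}$ and weights $w_j>0$ with $\sum_jw_j=1$ such that*
$$\Big\|\sum_{j=1}^J\sqrt{w_j}\,b_jT_j\Big\|_F^2\le\mu\|b\|^2\qquad\text{for all }b\in\mathbb C^J. \tag{2.2}$$

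*Proof.* See Appendix A.

We fix these matrices and weights throughout.

### 2.2. Signal Models

A **model** is a nonempty set $\mathcal X\subset\mathbb F^n$ with $T_g\mathcal X=\mathcal X$ for all $g$. Its cone is $\mathbb F\mathcal X=\{\lambda x:\lambda\in\mathbb F,\ x\in\mathcal X\}$.

We write $\dim$ for packing dimension. This is the infimum of all $s$ such that the set is a countable union of bounded sets, each of which can be covered by $O(\delta^{-s})$ balls of radius $\delta$ as $\delta\to0$. We use the following standard facts [10].

- The dimension of a countable union is the supremum of the dimensions.
- Dimension is subadditive under products and does not increase under locally Lipschitz maps.
- A subset of $\mathbb R^a$ of dimension less than $a$ is Lebesgue null.

Our only assumption on the model is $\dim\mathbb F\mathcal X\le k$. It holds for real $k$-sparse vectors and for countable unions of $k$-dimensional real subspaces. It also holds if $\mathcal X$ has box dimension at most $k-e$, or lies in the range of a Lipschitz generator with $k-e$ real inputs.

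### 2.3. Nonlinear Sensors

A **sensor** is a map $\Phi$ defined on $\mathbb F^M$. Given $A\in\mathbb F^{M\times n}$, the **inferred set** is
$$\widehat{\mathcal X}=\{v\in\mathbb F^n:\ \Phi(AT_gv)\in\Phi(A\mathcal X)\text{ for all }g\in G\}.$$
It is determined by the measurement set $\Phi(A\mathcal X)$. It contains $\mathcal X$ and every other model with the same measurement set.

**Definition 2.2 (Order).** A relation $\mathcal R\subset\mathbb F^M\times\mathbb F^M$ has *order $m$* if it is contained in a countable union of sets $\{H=0\}$, where each $H$ is a $C^1$ map from an open subset of $\mathbb F^M\times\mathbb F^M$ to $\mathbb R^m$ whose derivative in the first argument has rank $m$ everywhere. A sensor has *order $m$* if the relation $\{(z,z'):\Phi(z)=\Phi(z')\}$ does.

**Lemma 2.3.** *A sensor with values in a Euclidean space has order $m$ in each of the following cases:*

1. *it is $C^1$ and its Jacobian has rank at least $m$ everywhere;*
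2. *it is semialgebraic and all its fibers have codimension at least $m$.*

*Proof.* See Appendix A.

## 3. Main Results

The results come in three parts. Subsection 3.1 bounds the dimension of degenerate orbits and involves no measurements. Subsection 3.2 uses this bound to prove identification, and Subsection 3.3 shows that the threshold is sharp.

### 3.1. Dimension Bound for Degenerate Orbits

We consider signals $v$ whose transforms $T_jv$ all lie in a low-dimensional set modulo a subspace $N$. The subspace is spanned by $p$ points of a $k$-dimensional set and at most $r$ further vectors.

**Lemma 3.1.** *Let $\mathcal K,\mathcal K'\subset\mathbb F^n$ have dimensions at most $k$ and $k'$, and let $p,r\ge0$ be integers. Let $\Omega$ be the set of all tuples $(v,x_1,\dots,x_p,N)$, with $v\in\mathbb F^n$ and $x_i\in\mathcal K$, such that for some $y_1,\dots,y_J\in\mathcal K'$,*
$$N=\operatorname{span}(x_1,\dots,x_p,\,T_1v-y_1,\dots,T_Jv-y_J),\qquad\dim_{\mathbb F}\big(N/\operatorname{span}(x_1,\dots,x_p)\big)\le r .$$
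*Identify $N$ with its orthogonal projection. Then*
$$\dim\Omega\le pk+\vartheta\big((1+r)k'+e(p+r),\ e\mu r\big).$$

*Proof.* See Appendix B.

**Remark 3.1.1.** Although $v$ ranges over $\mathbb F^n$ and there are $J$ auxiliary points $y_j$, neither $n$ nor $J$ appears in the bound.

### 3.2. Identification from Nonlinear Measurements

**Theorem 3.2.** *Let $\mathcal X$ be a model with $\dim\mathbb F\mathcal X\le k$, and let $\mathcal R\subset\mathbb F^M\times\mathbb F^M$ be a relation of order $m$, where*
$$m>2k+6e+\sqrt{e\mu m}. \tag{3.1}$$
*Then almost every $A\in\mathbb F^{M\times n}$ has the following property. If $v\in\mathbb F^n$ and $x_1,\dots,x_J\in\mathcal X$ satisfy*
$$(AT_jv,Ax_j)\in\mathcal R\qquad\text{for all }j,$$
*then $T_jv\in\mathbb Fx_j$ for all $j$.*

*In particular, for every sensor of order $m$ and almost every $A$,*
$$\mathcal X\subset\widehat{\mathcal X}\subset\mathbb F\mathcal X,$$
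*and $\widehat{\mathcal X}=\mathcal X$ whenever $\mathcal X=\mathbb F\mathcal X$.*

*Proof.* See Appendix C.

The proof rests on one feature common to all sensors. The gradient in $A$ of an equation $H(AT_jv,Ax_j)=0$ involves only the two vectors $T_jv$ and $x_j$. We select indices greedily while their equations are independent of the earlier ones. When the selection stops, the orbit is degenerate in the sense of Lemma 3.1. The plain greedy count has leading term $3k$. To obtain $2k$, we use part of one block of equations before the selection and part of another after it, chosen so that the two parts add up to a full block when needed.

**Remark 3.2.1.** Condition (3.1) says that $m>\vartheta(2k+6e,e\mu)$, and this threshold is $2k+O(1+\mu+\sqrt{k\mu})$. For real signals and periodic shifts, it suffices that
$$m>2k+\sqrt{2k}+9$$
at every resolution $n$.

**Remark 3.2.2.** The scalar ambiguity cannot be removed at this level of generality, since a sensor may discard the global phase or the norm of its input. Section 4 resolves it for specific sensors. The formulation by relations also covers corruptions that depend on the signal. For example, the relation "$|z_i|=|z_i'|$ for at least $m$ indices $i$" has order $m$, so an adversary may choose which magnitudes survive separately for each signal.

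### 3.3. Optimality of the Threshold

**Proposition 3.3.** *Let $c,\ell\ge1$ be integers, let $M_0=c4^\ell$, and let $n\ge M_0$. There are a finite group acting on $\mathbb F^n$ with $\mu=c$ and a model $\mathcal X=\mathbb F\mathcal X$ of dimension $k=ec(4^\ell-2^\ell)/2$ with the following property. For every $M<M_0$ and almost every $A\in\mathbb F^{M\times n}$, every sensor gives $\widehat{\mathcal X}\ne\mathcal X$.*

*Proof.* See Appendix D.

**Remark 3.3.1.** Here $eM_0=\vartheta(2k,e\mu)$. The identity sensor with $M=M_0-1$ has order $e(M_0-1)$ and fails. Every sensor of order $e(M_0+8)$ succeeds, because $\sqrt{\mu(M_0+8)}-\sqrt{\mu M_0}<2$ gives (3.1). Thus the threshold is exact up to $9e$ along this family. In particular, the square root in (3.1) cannot be replaced by $e\mu$, which is the dependence conjectured for linear operators in [19].

## 4. Applications

We apply Theorem 3.2 to four sensors. In (b)–(d) the field is $\mathbb R$.

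| | Sensor | $\Phi(z)$ | Requirement |
|---|---|---|---|
| (a) | Phase retrieval | $(\lvert z_i\rvert)_i$ | $M=m$ |
| (b) | Saturation | $(\max(-1,\min(z_i,1)))_i$ | for each $x\in\mathcal X$, at least $m$ entries of $Ax$ lie in $(-1,1)$ |
| (c) | Modulo sensing | $z\bmod\mathbb Z^M$ | $M=m$ |
| (d) | Unordered measurements | $\operatorname{sort}(z)$ | $M=m$ |

Let $\mathbb T=\{\lambda\in\mathbb F:|\lambda|=1\}$ in case (a), and let $\mathbb T=\{1\}$ otherwise.

**Corollary 4.1.** *Let $\mathcal X$ be a model with $\dim\mathbb F\mathcal X\le k$, and assume (3.1). In each of the four cases, almost every $A$ that meets the requirement has the following property. If $x_j\in\mathcal X$ and $\Phi(AT_jv)=\Phi(Ax_j)$ for all $j$, then $T_jv\in\mathbb Tx_j$ for all $j$. Consequently $\widehat{\mathcal X}=\mathbb T\mathcal X$.*

*Proof.* See Appendix E.

By Proposition 3.3, the number of rows is optimal in the worst case, up to an additive constant, for real phase retrieval and for (c) and (d). Case (a) also applies, with $e=1$ and the same proof, to real signals measured by a complex matrix, viewed as a real matrix with $2m$ rows.

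We next pass from sets to distributions. Assume that the scalars in $\mathbb T$ are among the transformations $T_g$. Replacing $G$ by $G\times\mathbb T$ achieves this without changing $\mu$. For a probability law $Q$ on $\mathbb F^n$, let $Q_A$ be the law of $\Phi(Av)$ for $v\sim Q$. Let $W_1$ denote the Wasserstein distance.

**Corollary 4.2.** *Let $\mathcal X$ and $A$ be as in Corollary 4.1, and let $P$ be an invariant law concentrated on $\mathcal X$.*

1. *If $Q$ is any invariant law on $\mathbb F^n$ with $Q_A=P_A$, then $Q=P$.*
2. *Suppose that $\mathcal X$ is a compact semialgebraic subset of the unit ball and that the sensor is (a), (b) or (d). Observe $S$ independent draws from $P_A$, each perturbed by a vector of norm at most $\sigma$. Among invariant laws on the unit ball, let $\widehat P$ minimize the $W_1$ distance between $\widehat P_A$ and the empirical law of the observations. Then*
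$$\mathbb E\,W_1(\widehat P,P)\le C\big(S^{-1/(M+2)}+\sigma\big)^\gamma,$$
*where $C$ and $\gamma\in(0,1]$ depend only on $\mathcal X$, $A$, $\Phi$ and the group action.*

*Proof.* See Appendix E.

The estimator $\widehat P$ uses neither $\mathcal X$ nor its dimension.

## 5. Conclusion

We have shown that invariance under a compact group identifies a low-dimensional signal model from one generic operator followed by a nonlinearity. Only the number of equations imposed by the nonlinearity enters the bound, and the worst-case threshold agrees with that of linear sensors up to an additive constant. The results concern identifiability and statistical learning. They do not give an efficient algorithm or an explicit stability exponent, and they do not cover structured matrices such as coded diffraction patterns.

## Appendix A. Proofs of Lemmas 2.1 and 2.3

*Proof of Lemma 2.1.* Choose an orthonormal basis of $\mathbb C^n$ in which $T_g$ is block diagonal, with $c_\psi$ copies of each unitary irreducible $\psi(g)$. For $B\in\mathbb C^{n\times n}$, let $B_{\psi,i}$ be the corresponding diagonal blocks. Schur orthogonality [6] states that the functions $\sqrt{d_\psi}\,\psi(g)_{ab}$ are orthonormal for the Haar probability measure. Together with Cauchy–Schwarz, it gives
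$$\int_G|\langle T_g,B\rangle|^2\,dg=\sum_\psi\frac1{d_\psi}\Big\|\sum_{i=1}^{c_\psi}B_{\psi,i}\Big\|_F^2\le\sum_\psi\frac{c_\psi}{d_\psi}\sum_i\|B_{\psi,i}\|_F^2\le\mu\|B\|_F^2 .$$
The convex hull of a compact set in finite dimensions is compact. Hence $\int T_g\otimes\overline{T_g}\,dg$ is a finite convex combination $\sum_jw_jT_j\otimes\overline{T_j}$. It follows that the linear map $B\mapsto(\sqrt{w_j}\langle T_j,B\rangle)_j$ has norm at most $\sqrt\mu$. So does its adjoint, which is (2.2). ∎

*Proof of Lemma 2.3.* In case 1, let $\pi$ select $m$ output coordinates. Take $H(z,z')=\pi(\Phi(z)-\Phi(z'))$ on the open set where $\pi D\Phi(z)$ has rank $m$. The zero sets of these finitely many maps cover the relation.

In case 2, apply $C^1$ cell decomposition [9, Chapter 7] to the semialgebraic set $\{\Phi(z)=\Phi(z')\}$, listing the real coordinates of $z'$ first. This gives finitely many cells. On each cell, the free coordinates range over an open set, and the remaining coordinates are $C^1$ functions of them. The dimension of a nonempty section with $z'$ fixed equals the number of free coordinates of $z$. That section lies in a fiber of $\Phi$, so at least $m$ coordinates of $z$ are not free. Let $H$ consist of $m$ such coordinates minus their expressions in the free coordinates. Its derivative in $z$ contains an $m\times m$ identity matrix. ∎

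## Appendix B. Proof of Lemma 3.1

We first attach to any separated set a matrix that plays the role of the projection onto a tangent space.

We use the I-MMSE identity [13]. Let $Y$ be a bounded random vector and let $Y_t=\sqrt t\,Y+Z$, where $Z$ is an independent standard Gaussian vector. Then
$$I(Y;Y_\tau)=\frac12\int_0^\tau\mathbb E\big\|Y-\mathbb E[Y\mid Y_t]\big\|^2\,dt. \tag{B.1}$$

**Lemma B.1.** *Let $0<\delta<1$ and $\ell=\ln(1/\delta)$. Let $\mathcal S\subset\mathbb R^q$ be a nonempty $\delta$-separated set of diameter at most $1$. There is a symmetric matrix $\Sigma$ with $0\preceq\Sigma\preceq I$ that has the following properties.*

1. *We have $\ln|\mathcal S|\le\ell\operatorname{tr}\Sigma+C_q$, where $C_q$ depends only on $q$.*
2. *Let $L$ be a linear map. Suppose that $\mathcal S$ can be partitioned into $K$ classes such that $\|L(y-y')\|\le a\delta+\eta\|y-y'\|$ whenever $y$ and $y'$ are in the same class. Then*
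$$\|L\Sigma^{1/2}\|_F\le\|L\|\sqrt{\frac{\ln K}{\ell}}+\frac a{\sqrt\ell}+\eta\sqrt q .$$

*Proof.* Let $Y$ be uniform on $\mathcal S$, let $\tau=\delta^{-2}$, and put
$$E_t=Y-\mathbb E[Y\mid Y_t],\qquad\Sigma=\frac1{2\ell}\int_1^\tau\mathbb E[E_tE_t^\top]\,dt .$$
Comparison with the estimator $Y_t/\sqrt t$ gives $\mathbb E[E_tE_t^\top]\preceq I/t$. Since $\ln\tau=2\ell$, we get $0\preceq\Sigma\preceq I$.

For the first property, (B.1) gives $I(Y;Y_\tau)\le\frac12+\ell\operatorname{tr}\Sigma$. The set $\sqrt\tau\,\mathcal S$ is $1$-separated. Hence, for a constant $C'_q$ depending only on $q$, the numbers
$$\kappa(y\mid z)=\exp(-\|z-\sqrt\tau y\|^2)/C_q',\qquad y\in\mathcal S,$$
sum to at most one for every $z$. By Gibbs' inequality, the conditional entropy of $Y$ given $Y_\tau$ is at most $-\mathbb E\ln\kappa(Y\mid Y_\tau)=q+\ln C_q'$. Adding this to the bound on the mutual information proves the first property.

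For the second property, let $\xi$ be the class of $Y$, and put $E_t'=Y-\mathbb E[Y\mid Y_t,\xi]$. By orthogonality, $\mathbb E\|E_t-E'_t\|^2=\mathbb E\|E_t\|^2-\mathbb E\|E'_t\|^2$. Applying (B.1) with and without conditioning on $\xi$ yields
$$\frac12\int_0^\tau\mathbb E\|E_t-E_t'\|^2\,dt=I(Y;Y_\tau)-I(Y;Y_\tau\mid\xi)=I(\xi;Y_\tau)\le\ln K. \tag{B.2}$$
Let $Y'$ be a conditionally independent copy of $Y$ given $(Y_t,\xi)$. It lies in the same class as $Y$. Moreover, $\mathbb E\|L(Y-Y')\|^2=2\mathbb E\|LE_t'\|^2$ and $\mathbb E\|Y-Y'\|^2=2\mathbb E\|E'_t\|^2\le2q/t$. Therefore
$$(\mathbb E\|LE'_t\|^2)^{1/2}\le a\delta+\eta\sqrt{q/t}. \tag{B.3}$$
Consider the norm $\big(\frac1{2\ell}\int_1^\tau\mathbb E\|\cdot\|^2dt\big)^{1/2}$. In this norm, $LE_t$ has size $\|L\Sigma^{1/2}\|_F$. By (B.2), $L(E_t-E'_t)$ has size at most $\|L\|\sqrt{\ln K/\ell}$. By (B.3), $LE_t'$ has size at most $a/\sqrt\ell+\eta\sqrt q$. The triangle inequality completes the proof. ∎

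*Proof of Lemma 3.1.* Call $\omega=(v,x_1,\dots,x_p,y_1,\dots,y_J)$ a configuration if it satisfies the conditions of the lemma. Fix $\varepsilon>0$. By splitting the configurations into countably many parts, we may assume the following.

- The $x_i$ lie in a fixed bounded set with covering numbers $O(\delta^{-k-\varepsilon})$.
- The $y_j$ lie in a fixed bounded set with covering numbers $O(\delta^{-k'-\varepsilon})$.
- A fixed subfamily of the $x_i$ is a basis of their span. Let $V$ be the matrix with these columns.
- The number $r_0=\dim_{\mathbb F}(N/\operatorname{span}V)\le r$ is fixed.

By the Lindelöf property, it suffices to bound the covering numbers of the part of $\Omega$ that comes from a small neighborhood of an arbitrary configuration $\omega^0$. Objects evaluated at $\omega^0$ carry the superscript $0$.

**Step 1 (Linearize the constraints).** Let $D$ be the matrix with columns $\sqrt{w_j}(T_jv-y_j)$. Complete $V^0$ to a basis $[V^0,Z]$ of $N^0$, and write $D^0=V^0C^0+ZB^0$. The $r_0\times J$ matrix $B^0$ has rank $r_0$, because $V^0$ and $D^0$ together span $N^0$. After multiplying $Z$ on the right by an invertible matrix, we may assume that $B^0$ has orthonormal rows. Let $Q$ be the orthogonal projection onto $(N^0)^\perp$.

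The matrix $[V,D]$ has constant rank, so $N$ depends continuously on $\omega$. For $\omega$ near $\omega^0$, there is therefore a unique $U\in\mathbb F^{n\times r_0}$ with $QU=U$ such that the columns of $Z+U$ lie in $N$. Then $[V,Z+U]$ is a basis of $N$, and
$$\sqrt{w_j}(T_jv-y_j)=Vc_j+(Z+U)b_j. \tag{B.4}$$
Here $U$, $b_j$ and $c_j$ are continuous in $\omega$, and $b_j^0$ is the $j$-th column of $B^0$. Near $\omega^0$, the subspace $N$ is a Lipschitz function of $(V,U)$.

Put $Y=(v,U)$, and define linear maps on $\mathbb F^n\times\mathbb F^{n\times r_0}$ by
$$L_j(v,U)=\sqrt{w_j}\,QT_jv-Ub_j^0 .$$
Let $\Delta$ denote the value at $\omega$ minus the value at another configuration $\omega'$. Subtracting the two copies of (B.4) gives
$$\sqrt{w_j}\,T_j\Delta v-\Delta U\,b_j^0=\sqrt{w_j}\,\Delta y_j+\Delta V\,c_j+\Delta U(b_j-b_j^0)+\big[V'\Delta c_j+(Z+U')\Delta b_j\big].$$
The bracket lies in $N'$, so the projection $Q'$ onto $(N')^\perp$ annihilates it. The left side has norm at most $2\|\Delta Y\|$, and its image under $Q$ is $L_j\Delta Y$. Both $\|Q-Q'\|$ and $\|b_j-b_j^0\|$ tend to zero as the neighborhood shrinks. Consequently, for any $\eta>0$, on a small enough neighborhood we have
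$$\|L_j\Delta Y\|\le\|\Delta y_j\|+(1+\|c_j^0\|)\|\Delta V\|+\eta\|\Delta Y\|. \tag{B.5}$$
We may also assume that the values of $Y$ form a set of diameter at most $1$.

**Step 2 (Apply Schur orthogonality).** By Cauchy–Schwarz, $\|L_j\|^2\le w_j+\|b_j^0\|^2$. Thus
$$\sum_j\|L_j\|^2\le1+r. \tag{B.6}$$
Since $B^0$ has orthonormal rows,
$$\sum_j\|L_j(v,U)\|^2=\|v\|^2+\|U\|_F^2-\langle v,Rv\rangle-2\operatorname{Re}\langle U,Wv\rangle .$$
Here $R=\sum_jw_jT_j^*(I-Q)T_j$, and the $a$-th column of $Wv$ is $Q\sum_j\sqrt{w_j}\,\overline{B^0_{aj}}\,T_jv$.

From now on, regard all operators as real-linear. Then $R\succeq0$ and $\operatorname{tr}R=e\dim_{\mathbb F}N^0\le e(p+r)$. Applying (2.2) to each row of $B^0$ gives $\|W\|_F^2\le e\mu r$.

Let $0\preceq\Sigma\preceq I$ have blocks $\Sigma_{11},\Sigma_{21},\Sigma_{22}$ with respect to $(v,U)$, and let $\Theta=\operatorname{diag}(I,-I)$. The trace of the product of the positive semidefinite matrices $\Sigma$ and $\Theta\Sigma\Theta$ is nonnegative. This says that $\|\Sigma_{11}\|_F^2+\|\Sigma_{22}\|_F^2\ge2\|\Sigma_{21}\|_F^2$. Hence $4\|\Sigma_{21}\|_F^2\le\|\Sigma\|_F^2\le\operatorname{tr}\Sigma$, and
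$$\begin{aligned}\sum_j\|L_j\Sigma^{1/2}\|_F^2&=\operatorname{tr}\Sigma-\operatorname{tr}(R\Sigma_{11})-2\langle W,\Sigma_{21}\rangle\\&\ge\operatorname{tr}\Sigma-e(p+r)-\sqrt{e\mu r\operatorname{tr}\Sigma}.\end{aligned} \tag{B.7}$$

**Step 3 (Bound the covering number).** Divide the neighborhood into $O(\delta^{-p(k+\varepsilon)})$ cells, in each of which $(x_1,\dots,x_p)$ varies by at most $\delta$. In one cell, take a maximal $\delta$-separated set $\mathcal S$ of values of $Y$, and choose one configuration for each of its points. Let $\Sigma$ be given by Lemma B.1.

For each $j$, partition $\mathcal S$ into $O(\delta^{-k'-\varepsilon})$ classes in which $y_j$ varies by at most $\delta$. By (B.5), the second property of Lemma B.1 applies to $L_j$, with a constant $a$ independent of $\delta$ and of the cell. Choose $\eta$ small enough. Then, by (B.6), for all sufficiently small $\delta$ and all cells,
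$$\sum_j\|L_j\Sigma^{1/2}\|_F^2\le(1+r)(k'+2\varepsilon).$$
Combining this with (B.7) and (2.1), we obtain
$$\operatorname{tr}\Sigma\le\vartheta_\varepsilon:=\vartheta\big((1+r)(k'+2\varepsilon)+e(p+r),\ e\mu r\big).$$
The first property of Lemma B.1 gives $|\mathcal S|=O(\delta^{-\vartheta_\varepsilon})$.

The tuple $(v,x_1,\dots,x_p,N)$ is a Lipschitz function of $(x_1,\dots,x_p,Y)$. So the part of $\Omega$ under consideration has covering numbers $O(\delta^{-p(k+\varepsilon)-\vartheta_\varepsilon})$. Therefore $\dim\Omega\le p(k+\varepsilon)+\vartheta_\varepsilon$, and letting $\varepsilon\to0$ proves the lemma. ∎

## Appendix C. Proof of Theorem 3.2

We begin with a standard comparison between equations and unknowns, in the spirit of [15].

**Lemma C.1.** *Let $\Psi$ be a $C^1$ map from an open subset of $\mathbb R^a\times\mathbb R^b$ to a Euclidean space, and let $\Xi\subset\mathbb R^b$. Consider the set of $A\in\mathbb R^a$ for which some $\xi\in\Xi$ satisfies*
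$$\Psi(A,\xi)=0\qquad\text{and}\qquad\operatorname{rank}\partial_A\Psi(A,\xi)>\dim\Xi .$$
*This set is Lebesgue null.*

*Proof.* Consider such a pair $(A,\xi)$, and let $\rho$ be the rank. Select $\rho$ components of $\Psi$ and $\rho$ coordinates of $A$ that give an invertible minor. By the implicit function theorem, at all nearby zeros of $\Psi$ these coordinates are a Lipschitz function of $\xi$ and the other $a-\rho$ coordinates. The corresponding values of $A$ form a set of dimension at most $a-\rho+\dim\Xi<a$. Countably many such neighborhoods cover all the pairs. ∎

*Proof of Theorem 3.2.* Replacing $\mathcal X$ by $\mathbb F\mathcal X$ only strengthens the main assertion, so assume $\mathcal X=\mathbb F\mathcal X$. By (3.1) and (2.1),
$$\vartheta\big(r(2k+6e),\ e\mu r\big)<mr\qquad\text{for all }r\ge1. \tag{C.1}$$

**Step 1 (Compute the gradients).** Identify $\Gamma\in\mathbb F^{n\times M}$ with the real linear functional $\dot A\mapsto\operatorname{Re}\operatorname{tr}(\Gamma\dot A)$. For a subspace $N\subset\mathbb F^n$, let $[N]$ be the space of all such matrices whose columns lie in $N$.

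Let $H$ be one of the maps in Definition 2.2, and suppose that $H(Au,Ax)=0$. By the chain rule, the gradients of the components of $A\mapsto H(Au,Ax)$ span the real vector space
$$\mathcal C=\{u\,\alpha(t)^\top+x\,\beta(t)^\top:t\in\mathbb R^m\},$$
where $\alpha,\beta:\mathbb R^m\to\mathbb F^M$ are real-linear. The rank assumption on $H$ says that $\alpha$ is injective. Reducing the columns modulo $N+\mathbb Fx$ shows that
$$u\notin N+\mathbb Fx\quad\Longrightarrow\quad\dim\mathcal C=m\ \text{ and }\ \mathcal C\cap[N]=\{0\}. \tag{C.2}$$

Take $N=\{0\}$, and apply Lemma C.1 to each $H$ with $\Xi=\mathcal X\times\mathcal X$, whose dimension is at most $2k<m$. For almost every $A$, we find that $u,x\in\mathcal X$ and $(Au,Ax)\in\mathcal R$ imply $u\in\mathbb Fx$.

For such an $A$, suppose that the hypothesis of the theorem holds and that $T_jv\in\mathbb Fx_j$ for one index $j$. Then all the $T_jv$ lie in $\mathcal X$, so $T_jv\in\mathbb Fx_j$ for every $j$.

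It therefore suffices to show that the matrices $A$ occurring in *witnesses* form a null set. A witness is a tuple $(A,v,x_1,\dots,x_J)$ with $x_j\in\mathcal X$ such that, writing $v_j=T_jv$,
$$H_j(Av_j,Ax_j)=0\quad\text{and}\quad v_j\notin\mathbb Fx_j\qquad\text{for all }j,$$
for some maps $H_j$ from the countable family in Definition 2.2. Fix a witness, and let $\mathcal C_j$ be the $m$-dimensional gradient space of the $j$-th block of equations.

**Step 2 (Select independent equations).** Let
$$s=\max\big\{\dim\big(\mathcal C_j\cap[\mathbb F(v_j-\lambda x_j)]\big):\ 1\le j\le J,\ \lambda\in\mathbb F\setminus\{0\}\big\},$$
and let $(h,\lambda)$ attain the maximum. Initialize as follows.

- If $s\ge m-k$, put $\iota=1$, $N=\mathbb F(v_h-\lambda x_h)$ and $\mathcal E=\mathcal C_h\cap[N]$.
- If $s<m-k$, put $\iota=0$, $N=\{0\}$ and $\mathcal E=\{0\}$.

As long as some $j$ satisfies $v_j\notin N+\mathbb Fx_j$, select it and update
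$$N\leftarrow N+\mathbb Fv_j+\mathbb Fx_j,\qquad\mathcal E\leftarrow\mathcal E+\mathcal C_j .$$
The inclusion $\mathcal E\subset[N]$ is preserved. By (C.2), each update therefore increases $\dim\mathcal E$ by exactly $m$. No index is selected twice, and if $\iota=1$ then $h$ is never selected.

Let $\mathcal P$ be the set of selected indices, let $x_{\mathcal P}=(x_j)_{j\in\mathcal P}$, and put $p=|\mathcal P|$ and $r=p+\iota$. If $\iota=0$, at least one update takes place. So $r\ge1$ in both cases. At termination,
$$\dim\mathcal E=mp+\iota s,\qquad\dim_{\mathbb F}(N/\operatorname{span}x_{\mathcal P})\le r,\qquad v_j\in N+\mathbb Fx_j\ \text{ for all }j. \tag{C.3}$$

**Step 3 (Compare equations with unknowns).** We now choose an index set $\mathcal J$ and keep only the equations and unknowns
$$\Psi(A,\xi)=\big(H_j(AT_jv,Ax_j)\big)_{j\in\mathcal J},\qquad\xi=\big(v,(x_j)_{j\in\mathcal J}\big).$$
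The rank of $\partial_A\Psi$ at the witness equals $\dim\sum_{j\in\mathcal J}\mathcal C_j$.

The *type* of the witness consists of the maps $H_j$, the data $\iota,h,\mathcal P$, the case below that applies, and the index $l$ chosen in Case 1. There are countably many types, and each type determines $\Psi$. For a fixed type, let $\Xi$ be the set of all $\xi$ arising from witnesses of that type. By Lemma C.1, it suffices to prove that $\operatorname{rank}\partial_A\Psi>\dim\Xi$ at each of these witnesses.

*Case 1: some index $l$ has $v_l\notin N$.* Let $\mathcal J$ consist of $\mathcal P$, the index $l$, and also $h$ if $\iota=1$. We allow $l=h$.

By (C.3), there is a scalar $\lambda'$ with $v_l-\lambda'x_l\in N$. We have $\lambda'\ne0$ because $v_l\notin N$, and $v_l-\lambda'x_l\neq0$ by the definition of a witness. Since $\operatorname{span}(v_l,x_l)$ is not contained in $N$, it meets $N$ exactly in the line $\mathbb F(v_l-\lambda'x_l)$. Thus
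$$\mathcal C_l\cap\mathcal E\subset\mathcal C_l\cap[\mathbb F(v_l-\lambda'x_l)],$$
and the right side has dimension at most $s$, by the maximality of $s$. Hence
$$\operatorname{rank}\partial_A\Psi\ge\dim(\mathcal E+\mathcal C_l)\ge mp+\iota s+m-s\ge mr+(1-\iota)k. \tag{C.4}$$
The last step is an equality if $\iota=1$, and it follows from $m-s>k$ if $\iota=0$.

To count the unknowns, choose $y_j\in\mathbb Fx_j\subset\mathcal X$ with $v_j-y_j\in N$. Take $y_j=0$ for $j\in\mathcal P$, and $y_h=\lambda x_h$ if $\iota=1$. Then $N$ is spanned by $x_{\mathcal P}$ and the vectors $v_j-y_j$. So Lemma 3.1 applies to the tuples $(v,x_{\mathcal P},N)$, with $\mathcal K=\mathcal K'=\mathcal X$.

The remaining unknowns satisfy $x_l\in N+\mathbb Fv_l$ and, if $\iota=1$, $x_h\in N+\mathbb Fv_h$. Locally, $N$ has a basis that depends smoothly on $N$. Each remaining unknown is thus a smooth function of $(v,N)$ and at most $p+r+1$ scalars in $\mathbb F$. Therefore
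$$\dim\Xi\le pk+\vartheta\big((1+r)k+e(p+r),\ e\mu r\big)+(1+\iota)e(p+r+1).$$
Since $p=r-\iota$ and $r\ge1$, we have
$$pk=(1-\iota)k+(r-1)k,\qquad(p+r)+(1+\iota)(p+r+1)\le6r .$$
Using (2.1) and (C.1), we conclude that
$$\dim\Xi\le(1-\iota)k+\vartheta\big(r(2k+6e),\ e\mu r\big)<(1-\iota)k+mr .$$
Together with (C.4), this settles Case 1.

*Case 2: $v_j\in N$ for all $j$.* Let $\mathcal J$ consist of $\mathcal P$, and also $h$ if $\iota=1$. Since $s\ge m-k$ when $\iota=1$,
$$\operatorname{rank}\partial_A\Psi\ge\dim\mathcal E=mp+\iota s\ge mr-\iota k .$$
The span of $x_{\mathcal P}$ and all the $v_j$ is contained in $N$. So Lemma 3.1 applies to this span, with $\mathcal K=\mathcal X$ and $\mathcal K'=\{0\}$. The unknown $x_h$, if present, adds at most $k$ dimensions. Hence
$$\dim\Xi\le(p+\iota)k+\vartheta(2er,e\mu r).$$
Since $p+\iota=r$ and $\iota\le r$, (2.1) and (C.1) give
$$\dim\Xi+\iota k\le\vartheta\big(r(2k+2e),\ e\mu r\big)<mr .$$
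This settles Case 2 and proves the main assertion.

Finally, consider the original model $\mathcal X$ and a sensor of order $m$. If $v\in\widehat{\mathcal X}$, there are $x_j\in\mathcal X$ with $\Phi(AT_jv)=\Phi(Ax_j)$ for all $j$. The main assertion gives $v\in\mathbb F\,T_1^{-1}x_1\subset\mathbb F\mathcal X$. ∎

## Appendix D. Proof of Proposition 3.3

Let $G_0=\mathbb Z_2^\ell\times\mathbb Z_2^\ell$. Divide $\mathbb F^{M_0}$ into blocks of size $c$ indexed by $\chi\in G_0$, and let $g\in G_0$ multiply block $\chi$ by $(-1)^{\chi\cdot g}$. Let a second factor $\{\pm1\}^{n-M_0}$ flip the signs of the other coordinates independently. The product group has $\mu=c$.

Let $\mathcal X$ consist of the vectors in $\mathbb F^{M_0}\times\{0\}$ with at most $(4^\ell-2^\ell)/2$ nonzero blocks. It is an invariant cone of dimension $k$. The second factor fixes every vector used below, so we only need to consider $g\in G_0$.

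We use the bent function $f(g',g'')=(-1)^{g'\cdot g''}$ [14]. Writing $\chi=(\chi',\chi'')$ and summing first over $\chi'$ gives
$$\sum_{\chi\in G_0}f(\chi)(-1)^{\chi\cdot g}=2^\ell f(g).$$
Thus, for each $g$, exactly $(4^\ell-2^\ell)/2$ indices $\chi$ satisfy $f(\chi)(-1)^{\chi\cdot g}\ne f(g)$.

Let $M<M_0$. For almost every $A$, the row space of the submatrix formed by its first $M_0$ columns contains no coordinate vector. The kernel of that submatrix then lies in no coordinate hyperplane. So there is $u\in\ker A\cap(\mathbb F^{M_0}\times\{0\})$ with all blocks nonzero.

Define $v\in\mathbb F^{M_0}\times\{0\}$ by $v_\chi=f(\chi)u_\chi$. All its blocks are nonzero, so $v\notin\mathcal X$. On the other hand, the count above shows that
$$x_g=T_gv-f(g)u\in\mathcal X\qquad\text{for every }g .$$
Since $AT_gv=Ax_g$, we have $v\in\widehat{\mathcal X}$ for every sensor. ∎

## Appendix E. Proofs of Corollaries 4.1 and 4.2

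*Proof of Corollary 4.1.* Sensors (a) and (d) have order $m$ by Lemma 2.3. For (c), use the maps $H(z,z')=z-z'-b$ with $b\in\mathbb Z^M$. For (b), use the relation "$z$ and $z'$ agree in at least $m$ coordinates", which has order $m$. It contains $(AT_jv,Ax_j)$, since an unsaturated reading determines its input.

In every case, Theorem 3.2 gives $T_jv=\lambda x_j$ for a scalar $\lambda$ depending on $j$. If $x_j=0$, there is nothing more to prove. Assume $x_j\ne0$ and put $z=Ax_j$.

We use the following consequence of Lemma C.1. Fix a real-linear map $\Lambda$ of rank greater than $k$ and a vector $b$. Then, for almost every $A$, no nonzero $x\in\mathbb F\mathcal X$ satisfies $\Lambda Ax=b$. Indeed, for $x\ne0$ the derivative of this equation in $A$ has the same rank as $\Lambda$. Only countably many pairs $(\Lambda,b)$ occur below, and $m>2k$.

- In (a), we have $z\ne0$, so $|\lambda z_i|=|z_i|$ for all $i$ forces $|\lambda|=1$.
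- In (b), we have $\lambda z_i=z_i$ on $m$ coordinates. These coordinates do not all vanish, so $\lambda=1$.
- In (c), we have $A((\lambda-1)x_j)\in\mathbb Z^M$, so $\lambda=1$.
- In (d), we have $\lambda z=\Pi z$ for a permutation matrix $\Pi$, and $z\neq0$ gives $\lambda=\pm1$. If $\lambda=-1$, then $(I+\Pi)z=0$. The rank of $I+\Pi$ is $m$ minus the number of cycles of even length, so it is at least $m/2>k$. This case is therefore excluded.

Hence $T_jv\in\mathbb Tx_j$, and $\widehat{\mathcal X}\subset\mathbb T\mathcal X$. The reverse inclusion holds because $\Phi$ is invariant under $\mathbb T$. ∎

*Proof of Corollary 4.2.* Let $Q$ be invariant and let $v\sim Q$. Each $\Phi(AT_jv)$ has law $Q_A$. Given any coupling of $Q_A$ and $P_A$, the gluing lemma provides $x_1,\dots,x_J\sim P$ on the same probability space such that each pair $(\Phi(AT_jv),\Phi(Ax_j))$ follows that coupling. Define
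$$\varphi=\min_{\lambda\in\mathbb T}\|T_1v-\lambda x_1\|,\qquad F=\sum_j\|\Phi(AT_jv)-\Phi(Ax_j)\|,$$
where in case (c) the outputs are represented in $[0,1)^M$. By Corollary 4.1, $F=0$ implies $\varphi=0$.

Let $\lambda$ attain the minimum in $\varphi$, and let $\theta$ be an independent uniform element of $\mathbb T$. Since both laws are $\mathbb T$-invariant, $(\theta T_1v,\theta\lambda x_1)$ is a coupling of $Q$ and $P$. Its two components are at distance $\varphi$.

If $Q_A=P_A$, the diagonal coupling gives $F=0$ almost surely. Hence $Q=P$, which proves part 1.

For part 2, $\varphi$ and $F$ are continuous semialgebraic functions on the compact semialgebraic set $\{\|v\|\le1\}\times\mathcal X^J$, and $\varphi$ vanishes wherever $F$ does. Under these conditions, the Łojasiewicz inequality [4, Corollary 2.6.7] gives $\varphi\le CF^\gamma$ for some $C$ and $\gamma\in(0,1]$. Taking an optimal coupling and using Jensen's inequality, we obtain
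$$W_1(Q,P)\le\mathbb E\varphi\le C\big(J\,W_1(Q_A,P_A)\big)^\gamma \tag{E.1}$$
for every invariant $Q$ on the unit ball.

These laws form a weakly compact set, so a minimizer $\widehat P$ exists and can be chosen measurably. Let $\nu$ be the empirical law of the unperturbed draws. Since $P$ is a candidate in the minimization,
$$W_1(\widehat P_A,P_A)\le2\big(W_1(\nu,P_A)+\sigma\big).$$
Partition a bounded region containing the support of $P_A$ into $O(\delta^{-M})$ cubes of side $\delta$. By Cauchy–Schwarz, the expected total error in the masses of the cubes is $O(\sqrt{\delta^{-M}/S})$. Hence
$$\mathbb E\,W_1(\nu,P_A)=O\big(\delta+\sqrt{\delta^{-M}/S}\big).$$
Choose $\delta=S^{-1/(M+2)}$. Applying (E.1) to $\widehat P$ and using Jensen's inequality once more proves part 2. ∎
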